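# GALO: A Sample-Optimal Probabilistic Hill-Climbing Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that hill-climbs on an expected utility must estimate that utility from samples. Greiner's PALO system reaches an $\epsilon$-local optimum through strictly improving elements, with probability $1-\delta$, but draws new samples for every climb. This paper shows that the whole search can be done for the price of one climb. If each element has at most $b$ neighbors and utility range $\lambda$, our algorithm GALO obtains both guarantees from
$$\left\lceil\frac{\lambda^2}{2\epsilon^2}\Big(\sqrt{\ln(8b/\delta)}+3\sqrt{\ln(4/\delta)}\Big)^2\right\rceil$$
samples in total, however large the space. This is optimal up to a constant factor, and the leading constant is optimal when either of $\ln b$ and $\ln(1/\delta)$ dominates the other. A GALO climb may compose several transformations, which we prove is unavoidable. When the total available gain is at most $\lambda$, a look-ahead of $O(\ln^3(2\lambda/\epsilon))$ transformations suffices, at almost no extra cost in samples. We also strengthen local optimality to a guarantee that holds at all distances at once.

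## 1 Introduction

A learning system often improves a classifier or a problem solver by making small changes to it. Whether a change helps depends on the distribution of future problems, which the system can only sample. Greiner [8] formalized this task and solved it with the PALO algorithm. His main theorem says that, with probability at least $1-\delta$, every climb is a strict improvement and the last element is an $\epsilon$-local optimum.

That theorem leaves two difficulties. First, it bounds the samples spent at each element, so the total grows with the number of climbs. Reusing samples is dangerous, because the later comparisons were themselves selected by those samples. Second, it says nothing about elements beyond the immediate neighbors, so the learner may stop at the foot of a long, gentle slope.

This paper addresses both. We determine the optimal total number of samples, which turns out to be no more than PALO's worst-case allowance for its *first* iteration. We then show that the same order of samples excludes any gain of $\epsilon\sqrt r\log_2(2r)$ at distance $r$, for all $r$ simultaneously.

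We relax one feature of Greiner's theorem: a climb may apply a sequence of transformations rather than just one. Without this relaxation, no bound on the total in terms of $\lambda,\epsilon,\delta$ and $b$ exists.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 presents the algorithms, their guarantees and the matching lower bounds. Section 5 applies them to Greiner's three tasks. Section 6 covers variants and limitations. All proofs are in the appendix.

## 2 Related Results

**Cheaper Comparisons:** Elimination methods [6] and empirical Bernstein stopping [16] reduce the cost of one selection. When used with fresh samples, they still pay for every climb.

**Reusing Samples:** Adaptive data analysis answers many successive queries from one sample. Bassily et al. [2] do this through differential privacy. Gribelyuk et al. [9] recently showed that $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples suffice for $k$ statistical queries with accuracy $\alpha$, which is optimal up to logarithmic factors.

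Table 1 shows what these results give for a climber that insists on gains of order $\epsilon$, when all utilities lie in one interval of length $\lambda$. Such a climber makes $O(u)$ selections, or $O(bu)$ queries, where $u=\lambda/\epsilon$. It moves by single transformations.

| Method | Total samples (fixed $\delta$) |
|---|---|
| Estimate every element of the space $\mathcal S$ [8] | $O(u^2\ln\lvert\mathcal S\rvert)$ |
| Fresh samples for each climb, as in [8] | $O(u^3\ln(bu))$ |
| Private selection [2] | $\tilde O(u^{5/2}\ln b)$ |
| Adaptive queries [9] | $\tilde O(u^2+u^{3/2}\sqrt b)$ |
| The same, for a finite problem set $\mathcal Q$ [9] | $\tilde O(u^2\sqrt{\ln\lvert\mathcal Q\rvert})$ |
| This paper (upper and lower bound, as $u,b\to\infty$) | $(\frac12+o(1))\,u^2\ln b$ |

*Table 1: Total sample sizes. $\tilde O$ hides polylogarithmic factors.*

Our main theorem does not use these results. To shorten the look-ahead (Theorem 2), we borrow from [9] a hierarchy of reweighted sample blocks that correct one another, together with its shared potential. We analyze it by counting descriptions, as in [4], rather than through privacy.

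**Gibbs Distributions:** Choosing an element with probability exponential in its score is familiar from simulated annealing [12] and the exponential mechanism [15]. Gupta et al. [10] use that mechanism in local search, paying for it at each step. Comparing the empirical Gibbs distribution with its population counterpart is a theme of PAC-Bayesian analysis [3, 14], and Kuzborskij et al. [13] study Gibbs learners near the minima of smooth risks. Multilevel Gibbs distributions appear in [1].

What we add is the observation that, under a random-walk prior, one Gibbs draw is locally optimal at a cost that depends only on the number of neighbors. The prior is a personalized PageRank vector [17]. The distance penalty in Section 4.2 is the device behind Ekeland's variational principle [5].

## 3 Framework

As an example, suppose we want to order $h$ rules so as to answer queries accurately. There are $h!$ orderings, but only about $h^2$ ways to move one rule. We want the sample size to depend on the second number alone.

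In general, following [8], let $\mathcal S$ be a countable set of performance elements, all reachable from an initial element $\Theta_1$. A set $\mathcal T$ of transformations gives each $\Theta$ a set $\mathcal T[\Theta]$ of at most $b$ neighbors, where $b\ge1$. The neighbor relation need not be symmetric. Let $\mathrm{dist}(\Theta,\Theta')$ be the least number of transformations leading from $\Theta$ to $\Theta'$. The ball $N_r(\Theta)=\{\Theta':\mathrm{dist}(\Theta,\Theta')\le r\}$ has at most $(b+1)^r$ members.

A known function $c(\Theta,q)$ scores $\Theta$ on the problem $q\in\mathcal Q$. For each $\Theta$, its values lie in some interval of length $\lambda$. Samples are independent draws from an unknown distribution on $\mathcal Q$, and $C(\Theta)=E[c(\Theta,q)]$. We assume that $C$ is bounded above, as it is whenever $\mathcal S$ is finite. Throughout, $\epsilon>0$ and $0<\delta<1$.

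A series $\Theta_1,\dots,\Theta_m$, each element reachable from the one before, is **$\epsilon$-successful** if

1. $C(\Theta_1)<C(\Theta_2)<\dots<C(\Theta_m)$, and
2. $\Theta_m$ is an $\epsilon$-local optimum: $C(\Theta')<C(\Theta_m)+\epsilon$ for all $\Theta'\in\mathcal T[\Theta_m]$.

It is **single-step** if each $\Theta_{j+1}$ belongs to $\mathcal T[\Theta_j]$. Theorem 1 of [8] gives an $\epsilon$-successful single-step series with probability at least $1-\delta$. In the worst case, PALO allows
$$L_j=\left\lceil 8(\lambda/\epsilon)^2\ln\frac{\pi^2j^2b}{3\delta}\right\rceil$$
samples at the $j$th element.

A random variable $Y$ is *$\sigma$-sub-Gaussian* if $E[e^{tY}]\le e^{\sigma^2t^2/2}$ for all real $t$. We use three standard facts:

- $Pr[Y\ge s]\le e^{-s^2/(2\sigma^2)}$ for $s\ge0$.
- A convex combination of $\sigma$-sub-Gaussian variables is $\sigma$-sub-Gaussian, whatever their dependence. This is Jensen's inequality.
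- The error of the mean of $c(\Theta,\cdot)$ over $n$ samples is $\lambda/(2\sqrt n)$-sub-Gaussian [11].

## 4 The GALO Algorithms

This section first states the main theorem and explains the algorithm behind it. It then bounds the look-ahead, strengthens the optimality guarantee, and gives lower bounds. The name abbreviates "Gibbs Approximately Locally Optimal".

### 4.1 The Basic Algorithm

Let $K$ be the transition matrix of the random walk that moves to a uniformly chosen neighbor, or stays put if there is none. Define
$$\nu=\sum_{t\ge1}2^{-t}K^t(\Theta_1,\cdot),\qquad n^*(\epsilon,\delta)=\frac{\lambda^2}{2\epsilon^2}\Big(\sqrt{\ln(8b/\delta)}+3\sqrt{\ln(4/\delta)}\Big)^2 .$$
The probability distribution $\nu$ does not depend on the samples.

> **Algorithm** GALO₁$(\Theta_1,\mathcal T,\epsilon,\delta)$
>
> 1. Draw $n=\lceil n^*(\epsilon,\delta)\rceil$ samples. Let $\hat C(\Theta)$ be the sample mean of $c(\Theta,\cdot)$, and let $\sigma\leftarrow\lambda/(2\sqrt n)$.
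> 2. Let $g\leftarrow\sigma\sqrt{2\ln(8b/\delta)}$, $\;s\leftarrow\sigma\sqrt{2\ln(4/\delta)}$, $\;\beta\leftarrow g/\sigma^2$.
> 3. Let $\hat Z\leftarrow\sum_\Theta\nu(\Theta)e^{\beta\hat C(\Theta)}$.
> 4. **If** $2b\hat Z\le e^{\beta(\hat C(\Theta_1)+g+s)}$, **then** return $\Theta_1$.
> 5. **Else** draw $\Theta_2$ with probabilities $\nu(\Theta)e^{\beta\hat C(\Theta)}/\hat Z$, climb to it, and return it.

*Figure 1: Code for GALO₁*

**Theorem 1** *GALO₁ draws $\lceil n^*(\epsilon,\delta)\rceil$ samples in total and, with probability at least $1-\delta$, produces an $\epsilon$-successful series.*

*Moreover, the guarantee holds if Step 1 is replaced by any estimates $\hat C$ whose errors $\hat C(\Theta)-C(\Theta)$ are each $\sigma$-sub-Gaussian, with an arbitrary joint distribution, provided that $g+3s\le\epsilon$.*

To see why this works, first give each element its true weight $\nu(\Theta)e^{\beta C(\Theta)}$. An element that is not an $\epsilon$-local optimum passes at least a $1/(2b)$ share of its prior mass to a neighbor, where that mass counts $e^{\beta\epsilon}$ times as much. All such elements together therefore hold at most a $2be^{-\beta\epsilon}$ fraction of the weight.

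Many individual estimates may be badly wrong. However, we only need to control the total estimated weight of these elements and the total weight of the space, and neither requires a union bound. Step 4 protects against a climb that is not an improvement.

We add two comments.

**N-GALO1.** By Cauchy–Schwarz, $(\sqrt x+3\sqrt y)^2\le4(x+3y)$, so
$$n^*(\epsilon,\delta)\le2(\lambda/\epsilon)^2\ln(512\,b/\delta^4).\tag{1}$$
Since $512\,b\le(\pi^2b/3)^4$ for $b\ge2$, GALO₁'s total is then at most $L_1$.

**N-GALO2.** The second part of the theorem removes PALO's assumptions of boundedness and independence. For example, suppose the problems form a stationary Markov chain whose transition operator has norm $\rho<1$ on mean-zero square-integrable functions. The error of a sample mean is then sub-Gaussian with $\sigma^2=\frac{1+\rho}{1-\rho}\cdot\frac{\lambda^2}{4n}$ [7]. Hence $\lceil\frac{1+\rho}{1-\rho}n^*\rceil$ consecutive problems suffice.

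### 4.2 Bounding the Look-Ahead

GALO₁ makes at most one climb, but it examines the entire space to choose it. The next algorithm climbs incrementally and examines only a ball around its current element.

**Theorem 2** *Suppose that $\sup C-C(\Theta_1)\le\lambda$ and $\epsilon\le\lambda$, and let $0<\eta\le1$. For some*
$$d=O\big(\eta^{-3}\ln^3(2\lambda/\epsilon)\big),$$
*the algorithm GALO₂ evaluates only elements within distance $d$ of its current element, draws at most $\lceil(1+\eta)\,n^*(\epsilon,\delta/2)\rceil$ samples in total, and produces an $\epsilon$-successful series with probability at least $1-\delta$. Its number of utility evaluations and real-arithmetic operations is polynomial in $(b+1)^d$ and the number of samples.*

GALO₂ first climbs as long as its ball offers a gain of order $d\eta\epsilon$. The logarithm of the ball's size grows like $d$, while the square of the required gain grows like $d^2$. This phase therefore becomes cheap as $d$ grows. GALO₂ then runs GALO₁ on the last ball, with a small penalty per unit of distance that keeps the answer away from the boundary. The appendix gives the details.

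### 4.3 Optimality at Every Distance

**Theorem 3** *For any integer $R\ge1$, the algorithm GALO₃ draws*
$$O\big((\lambda/\epsilon)^2\ln(2b/\delta)+\ln(2R)\big)$$
*samples. With probability at least $1-\delta$, it returns an element $\Theta^*$ that is either $\Theta_1$ or strictly better than $\Theta_1$, and that satisfies*
$$C(\Theta')<C(\Theta^*)+\epsilon\sqrt r\,\log_2(2r)\qquad\text{for all }1\le r\le R\text{ and all }\Theta'\in N_r(\Theta^*).$$

The case $r=1$ is Greiner's guarantee. For larger $r$, no path of $r$ steps from $\Theta^*$ has an average slope as large as $\epsilon\log_2(2r)/\sqrt r$. If the values of $C$ lie in an interval of length $\lambda$, then $R=\lceil(\lambda/\epsilon)^2\rceil$ gives the inequality for *every* $r$, since it is automatic beyond that radius.

GALO₃ keeps one element for each scale of distance, and scores each with its own samples and its own value of $\beta$. A move at one scale overwrites the finer elements and leaves the coarser ones unchanged. The heavily overfitted coarse scores therefore do not affect the analysis of the fine moves.

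### 4.4 Lower Bounds

Say that a learner *uses $n$ samples* if it never draws more than $n$. It may know $c$, randomize, and compute without limit.

**Theorem 4** *Let $\epsilon\le\lambda/4$ and $\delta\le1/8$. Consider learners that produce an $\epsilon$-successful series with probability at least $1-\delta$, under every distribution.*

1. *For each $b$, there is a finite space on which every such learner uses $\Omega((\lambda/\epsilon)^2\ln(b/\delta))$ samples.*
2. *This bound can be taken to be $(1-o(1))\,n^*(\epsilon,\delta)$ in any limit where $\epsilon/\lambda\to0$, $\;b/\delta\to\infty$, and $\ln b/\ln(1/\delta)$ tends to $0$ or to $\infty$.*
3. *For each $M\ge8$, there is a space with $b=2$ and $3M+1$ elements on which every such single-step learner uses $\Omega((\lambda/\epsilon)^2\ln M)$ samples.*

Part 3 shows that Theorem 1 cannot hold for single-step series. Its example with $M=\lfloor\lambda/(2\epsilon)\rfloor$ meets the hypothesis of Theorem 2, so the relaxation is needed there too.

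## 5 Instantiations of the GALO Algorithms

Table 2 lists the three applications in [8]. In each, all utilities lie in one interval of length $\lambda$, so Theorems 1–3 all apply.

| | Efficiency | Accuracy | Categoricity |
|---|---|---|---|
| Elements | strategies on $A$ arcs | orderings of $h$ hypotheses | strengthenings of $m$ clauses on $v$ variables |
| $\lambda$ | total arc cost | $2$ | $1$ |
| Bound on $\ln\lvert\mathcal S\rvert$ | $A\ln A$ | $h\ln h$ | $m\ln v$ |
| Bound on $\ln b$ | $2\ln A$ | $2\ln h$ | $\ln(mv)$ |

*Table 2: Parameters of the applications. GALO's sample size depends on the last row rather than the one above it.*

For instance, by Equation 1, a locally optimal ordering of $h$ hypotheses needs at most $\lceil8\epsilon^{-2}\ln(512h^2/\delta^4)\rceil$ labeled queries, however poor the initial ordering is.

## 6 Conclusion

### 6.1 Other Variants of GALO Systems

GALO₁ uses $\epsilon$ only to choose its sample size, so it has an anytime form. For $i=1,2,\dots$, run it from the current element on $2^i$ fresh samples, with confidence parameter $\delta/(i(i+1))$. By a union bound, with probability at least $1-\delta$, every climb is a strict improvement and the element held after each round $i$ is an $O(\lambda\sqrt{\ln(2bi/\delta)/2^i})$-local optimum.

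If single steps are required, the first phase of GALO₂ can be run alone (Lemma 2, with $d=1$ and $\Delta=\epsilon$). Under the hypothesis of Theorem 2, it gives an $\epsilon$-successful single-step series in polynomial time, from
$$O\big((\lambda/\epsilon)^2\ln^3(2\lambda/\epsilon)\,\ln(2b\lambda/(\epsilon\delta))\big)$$
samples. This variant is an adaptation of the method of [9].

### 6.2 Limitations

The optimal sample size costs computation. GALO₂ is quasi-polynomial rather than polynomial. GALO₁ and GALO₃ examine the whole space, and on an infinite space they are decision rules rather than finite programs. We do not know whether polynomial time can attain the optimal sample size.

Our bounds use $\lambda$, as Greiner's theorem does. PALO's code uses the range of the differences between neighbors, and can stop a test early. It may therefore need fewer samples on favorable instances.

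We have not determined the best constant when $\ln b$ and $\ln(1/\delta)$ are comparable. We also do not know whether Theorem 3 needs a logarithmic factor in $r$.

### 6.3 Contributions

This paper determines how many samples are needed to reach an approximate local optimum through strict improvements. The cost is that of a single neighborhood, with the same leading constant in both extreme regimes, and the upper bound needs only a tail condition on each separate estimate. We also show that polylogarithmic look-ahead suffices, and that the answer can be made nearly optimal at every distance.

## A Proofs

**Lemma 1** *Let $\mu$ be a measure on a countable set, and let $f$ be a function with $0<Z=\sum_x\mu(x)e^{f(x)}<\infty$. Let $\hat f$ be a random function such that each $\hat f(x)-f(x)$ is $\sqrt v$-sub-Gaussian. Write $Z(A)=\sum_{x\in A}\mu(x)e^{f(x)}$, and define $\hat Z(A)$ and $\hat Z$ likewise from $\hat f$. Then, for every fixed set $A$:*

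1. *$E[\hat Z(A)]\le e^{v/2}Z(A)$;*
2. *$\hat Z\ge Ze^{-W}$ for some $\sqrt v$-sub-Gaussian $W$;*
3. *$E[\hat Z(A)/\hat Z]\le e^{v/2}\sqrt{Z(A)/Z}$.*

**Proof:** Part 1 holds term by term, and shows that $\hat Z<\infty$ almost surely.

For Part 2, let $G(x)=\mu(x)e^{f(x)}/Z$ and $W=\sum_xG(x)(f(x)-\hat f(x))$. The sum converges absolutely almost surely, as $E|f(x)-\hat f(x)|\le\sqrt v$. It is a convex combination, and so is $\sqrt v$-sub-Gaussian. By Jensen's inequality,
$$\hat Z/Z=\sum_xG(x)e^{\hat f(x)-f(x)}\ge e^{-W}.$$

For Part 3, the ratio $\hat Z(A)/\hat Z$ lies in $[0,1]$, so it is at most its square root. Cauchy–Schwarz bounds the expectation of that root by $(E[\hat Z(A)]\,E[e^W]/Z)^{1/2}$. Now apply Parts 1 and 2. □

### Proof of Theorem 1

With $\sigma=\lambda/(2\sqrt n)$, the condition $n\ge n^*(\epsilon,\delta)$ is exactly $g+3s\le\epsilon$. So it suffices to prove the second statement.

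Put $z=\ln(4/\delta)$ and $a=z+\ln(2b)$. Then
$$\beta^2\sigma^2/2=a,\qquad\beta g=2a,\qquad\beta s=2\sqrt{az}\ge2z .$$
Apply Lemma 1 with $\mu=\nu$, $f=\beta C$ and $\hat f=\beta\hat C$. For some $\sigma$-sub-Gaussian $U$, this gives
$$E[\hat Z(A)]\le e^aZ(A),\qquad\hat Z\ge Ze^{-\beta U}.\tag{2}$$

Let $\mathcal B$ be the set of elements that are not $\epsilon$-local optima. Each $\Theta\in\mathcal B$ satisfies
$$\sum_{\Theta'}K(\Theta,\Theta')e^{\beta C(\Theta')}\ge e^{\beta(C(\Theta)+\epsilon)}/b .$$
The definition of $\nu$ gives $\nu=\frac12K(\Theta_1,\cdot)+\frac12\nu K$. Multiply this by $e^{\beta C}$ and sum. Writing $C_1=C(\Theta_1)$, the two terms give, respectively,
$$2bZ\ge e^{\beta(C_1+\epsilon)}\ \text{ if }\Theta_1\in\mathcal B,\qquad\text{and}\qquad 2bZ\ge e^{\beta\epsilon}Z(\mathcal B).\tag{3}$$

Let $\xi=\hat C(\Theta_1)-C_1$. The series can fail in three ways.

**A.** *The algorithm stays, although $\Theta_1\in\mathcal B$.* By (2), (3) and Step 4,
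$$e^{\beta(C_1+\epsilon-U)}\le2b\hat Z\le e^{\beta(C_1+\xi+g+s)} .$$
Hence $(U+\xi)/2\ge s$. This average is $\sigma$-sub-Gaussian, so the probability is at most $e^{-z}$.

**B.** *The algorithm climbs into $\mathcal W=\{\Theta:C(\Theta)\le C_1\}$.* We have $Pr[\xi<-s]\le e^{-z}$. If $\xi\ge-s$ and the algorithm climbs, then
$$\hat Z>e^{\beta(C_1+g)}/(2b)=e^{\beta C_1+a+z}.$$
Given the estimates, Step 5 lands in $\mathcal W$ with probability $\hat Z(\mathcal W)/\hat Z$. By (2), $E[\hat Z(\mathcal W)]\le e^{a+\beta C_1}$. This case therefore has probability at most $2e^{-z}$.

**C.** *The algorithm climbs into $\mathcal B$.* We have $Pr[U>2s]\le e^{-4z}$. By (2) and (3), the probability of climbing into $\mathcal B$ with $U\le2s$ is at most
$$\frac{E[\hat Z(\mathcal B)]}{Ze^{-2\beta s}}\le2b\,e^{a-\beta\epsilon+2\beta s}\le2b\,e^{-a-\beta s}\le e^{-3z}.$$

As $e^{-z}\le1/4$, the total is at most $3e^{-z}+e^{-3z}+e^{-4z}\le4e^{-z}=\delta$. □ (Theorem 1)

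### Proof of Theorem 2

The first phase of GALO₂ is the following procedure. Its hierarchy and coupled updates are adapted from [9].

**Lemma 2** *Suppose that $\sup C-C(\Theta_1)\le\lambda$, $\;0<\Delta\le\lambda$ and $d\ge1$. There is a procedure with look-ahead $d$ that draws*
$$O\Big((\lambda/\Delta)^2\ln^3(2\lambda/\Delta)\,\big(d\ln(2b)+\ln(\lambda/(\Delta\delta))\big)\Big)$$
*samples and, with probability at least $1-\delta$, makes only strictly improving climbs and stops at some $\Theta^\circ$ with $C(\Theta')<C(\Theta^\circ)+\Delta$ for all $\Theta'\in N_d(\Theta^\circ)$.*

**Proof:** Rescale so that $\lambda=1$, and set
$$J=\lfloor2/\Delta\rfloor+1,\quad\kappa=\lceil\log_2J\rceil+1,\quad B=(b+1)^d,\quad\tau=\frac{\Delta}{8\kappa},\quad D=\ln\frac{40JB\kappa}{\delta}.$$
Then $2J\le2^\kappa<4J$ and $J\tau\le1$. Draw $\kappa$ independent blocks of $w=\lceil144D/\tau^2\rceil$ samples each. This is within the stated total.

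*The procedure.* Write $P$ for the true expectation, and $P_\ell$, $\mathrm{Var}_\ell$, $\mathrm{Cov}_\ell$ for the mean, variance and covariance under the empirical distribution of block $\ell$. Block $\ell$ keeps a function $h_\ell$ on $\mathcal Q$, initially zero, and estimates $C(\Theta')$ by
$$e_\ell(\Theta')=P_\ell\,c(\Theta',\cdot)+\mathrm{Cov}_\ell\big(h_\ell,c(\Theta',\cdot)\big).$$
At the current element $\Theta$, each step is of one of two kinds.

- *Correction.* If $|e_{\ell+1}(\Theta')-e_\ell(\Theta')|>\tau$ for some $\ell<\kappa$ and $\Theta'\in N_d(\Theta)$, take the first such pair in a fixed order. Let $\chi$ be the sign of the difference. Add $\chi\tau\,c(\Theta',\cdot)$ to $h_\ell$, and subtract half as much from $h_{\ell+1}$. Call this a correction at level $\ell$.
- *Decision.* Otherwise, let $\Theta'$ be the first maximizer of $e_1$ on $N_d(\Theta)$. Climb to it if $e_1(\Theta')-e_1(\Theta)\ge3\Delta/4$, and stop if not.

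The procedure aborts once it has made $J$ corrections or $J$ climbs. So it makes at most $J$ decisions and $2J$ steps, and each $h_\ell$ takes its values in an interval of length at most $J\tau\le1$.

*Corrections raise a potential.* Let $\Phi_\ell(h)=(P-P_\ell)h-\frac12\mathrm{Var}_\ell(h)$. Since $\mathrm{Var}_\ell\,c(\Theta',\cdot)\le1/4$,
$$\Phi_\ell\big(h_\ell+t\,c(\Theta',\cdot)\big)-\Phi_\ell(h_\ell)\ge t\big(C(\Theta')-e_\ell(\Theta')\big)-t^2/8 .$$
Let $\Psi=\sum_\ell2^\ell\Phi_\ell(h_\ell)$, which starts at zero. In a correction at level $\ell$, the two terms in $C(\Theta')$ cancel, and $\Psi$ rises by at least $2^\ell\tau^2(1-\frac18-\frac1{16})$. Let $M_\ell$ count the corrections at level $\ell$, and put $V=\sum_{\ell=1}^{\kappa-1}2^\ell M_\ell$. At the end of the run,
$$\Psi\ge\tfrac34\tau^2V.\tag{4}$$

*A fixed function has small potential.* Fix $h$ with values in an interval of length 1. Put $\phi=(Ph-h)/3$ and $y=3P_\ell\phi\le1$. If $y\le0$, then $\Phi_\ell(h)\le0$. Otherwise,
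$$\Phi_\ell(h)=y+\tfrac12y^2-\tfrac92P_\ell\phi^2\le\tfrac92P_\ell(\phi-\phi^2).$$
Since $|\phi|\le1/3$, we have $P\,e^{\phi-\phi^2}\le P(1+\phi)=1$. Markov's inequality now gives, for $x>0$,
$$Pr\big[\Phi_\ell(h)>9x/(2w)\big]\le e^{-x}.\tag{5}$$

*Few functions can arise.* A step *involves* block $\ell$ if it is a correction at level $\ell-1$ or $\ell$, or if $\ell=1$ and it is a decision. Let $I_\ell$ count these steps. The *record* of block $\ell$ lists the length of the run, and the position and outcome of each step that involves the block. Such a step has at most $5B$ possible outcomes: $4B$ corrections and $B$ decisions. So there are at most $(10JB)^{I+1}$ records with $I_\ell=I$.

Fix all the other blocks. The record then determines the run, by induction on the steps. Indeed, a step missing from the record must be the first available correction that does not involve block $\ell$, or, if there is none, block 1's decision. Either can be computed from the other blocks and the earlier steps.

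Each possible record thus fixes the final $h_\ell$. Apply (5) with $x=(I+1)D$ to every possible record, and note that $\sum_{I\ge0}(\delta/(4\kappa))^{I+1}\le\delta/(2\kappa)$. With probability at least $1-\delta/2$, the final functions satisfy
$$\Phi_\ell(h_\ell)\le(I_\ell+1)\,\tau^2/32\qquad\text{for all }\ell.\tag{6}$$

*The top block is never corrected.* We have $\sum_\ell2^\ell I_\ell\le3V+2J$. So (4) and (6) give
$$24V\le3V+2J+2^{\kappa+1}\le3V+3\cdot2^\kappa,$$
that is, $V\le2^\kappa/7$. Hence $M_{\kappa-1}=0$, and there are at most $V/2<J$ corrections.

The run therefore coincides with that of a procedure that ignores level $\kappa-1$. The latter run is independent of block $\kappa$, and its decisions examine at most $JB$ elements. By Hoeffding's inequality, block $\kappa$'s plain means are within $\tau$ of the truth for all of these, except with probability $2JBe^{-2w\tau^2}\le\delta/2$.

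*The decisions are correct.* Since $h_\kappa=0$, the estimates $e_\kappa$ are these plain means. At a decision, adjacent blocks agree to within $\tau$. Hence $|e_1-C|\le\kappa\tau=\Delta/8$ throughout the ball. Each climb gains at least $\Delta/2$, so there are at most $J-1$ climbs and the procedure does not abort. When it stops, every gain in the ball is less than $3\Delta/4+\Delta/4$. □ (Lemma 2)

We now define GALO₂. Let
$$\gamma=\eta\epsilon/8,\qquad d=\lceil K_0\,\eta^{-3}\ln^3(2\lambda/\epsilon)\rceil,\qquad\Delta=\gamma d,$$
where $K_0$ is a large absolute constant. In particular $\Delta\ge\epsilon$ and $d\ge\ln(\lambda/\epsilon)$.

*First phase.* If $\Delta\ge\lambda$, put $\Theta^\circ=\Theta_1$. Otherwise run Lemma 2 with confidence parameter $\delta/2$. This draws
$$O\left(\frac{\lambda^2\ln^3(2\lambda/\epsilon)}{\eta^2\epsilon^2d}\ln\frac{2b}\delta\right)=O\left(\frac{\eta}{K_0}\right)\cdot n^*(\epsilon,\delta/2)$$
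samples, which is at most $\frac\eta2n^*(\epsilon,\delta/2)$ for large $K_0$. In either case, with probability at least $1-\delta/2$, all climbs so far are improvements and no member of $N_d(\Theta^\circ)$ exceeds $C(\Theta^\circ)$ by more than $\gamma d$.

*Second phase.* Run GALO₁ from $\Theta^\circ$ on fresh samples, with parameters $\epsilon-\gamma$ and $\delta/2$. Use the space $N_d(\Theta^\circ)$, give the elements at distance $d$ no neighbors, and use the utility $c(\Theta,q)-\gamma\,\mathrm{dist}(\Theta^\circ,\Theta)$. Since $(1-\eta/8)^{-2}\le1+\eta/2$, the total sample size is as claimed.

Suppose both phases succeed, and the result $\Theta$ lies at distance $t$ from $\Theta^\circ$. Either $\Theta=\Theta^\circ$, or $C(\Theta)-\gamma t>C(\Theta^\circ)$. In the latter case the climb is a strict improvement and $\gamma t<\gamma d$. Thus $t<d$ in both cases, so $\Theta$ has kept all its neighbors. Each neighbor $\Theta'$ lies at distance at most $t+1$, and therefore
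$$C(\Theta')-\gamma(t+1)<C(\Theta)-\gamma t+(\epsilon-\gamma).$$
This says that $\Theta$ is an $\epsilon$-local optimum.

Finally, the first phase has $O(\lambda/\epsilon)$ steps, each polynomial in the ball size and the sample size. The second phase obtains $\nu$ by solving a linear system on the ball. □ (Theorem 2)

### Proof of Theorem 3

*The algorithm GALO₃.* Let $\kappa$ be least with $4^{\kappa-1}\ge R$, and let $D=\ln(2b/\delta)$. For $k=1,\dots,\kappa$, set
$$r_k=4^{k-1},\qquad\epsilon_k=\frac{k2^k\epsilon}8,\qquad\beta_k=\frac{5\cdot4^kD}{\epsilon_k},\qquad n_k=\left\lceil\frac{400D\lambda^2}{k^2\epsilon^2}\right\rceil .$$
Let $\hat C_k$ be the sample mean over an independent block of $n_k$ samples. Its parameter $\sigma_k=\lambda/(2\sqrt{n_k})$ satisfies $\beta_k^2\sigma_k^2\le4^kD$.

A *state* is a tuple $x=(x_1,\dots,x_\kappa)\in\mathcal S^\kappa$. Its menu at level $k$ is
$$\mathcal M_k(x)=N_{r_k}(x_1)\cup N_{r_k}(\Theta_1)\cup\{x_{k+1}\},$$
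with the last term omitted when $k=\kappa$. The menu has at most $b_k=3(b+1)^{r_k}$ members. Write $x[k,\Theta]$ for $x$ with its first $k$ entries all replaced by $\Theta$.

Let $K_k$ move from $x$ to $x[k,\Theta]$, with $\Theta$ uniform on $\mathcal M_k(x)$. Let $\bar K=\sum_k2^{-k}K_k$, and define the finite measure
$$\mu=\sum_{t\ge0}2^{-t}\bar K^t\big((\Theta_1,\dots,\Theta_1),\cdot\big).$$
Then $\mu\bar K\le2\mu$, and hence $\mu K_k\le2^{k+1}\mu$.

GALO₃ draws a state $X$ with probability proportional to $\mu(x)\exp(\sum_j\beta_j\hat C_j(x_j))$. It then estimates $C(X_1)-C(\Theta_1)$ from $\lceil128(\lambda/\epsilon)^2\ln(4/\delta)\rceil$ fresh samples. It returns $X_1$ if the estimate exceeds $\epsilon/8$, and $\Theta_1$ otherwise. As $\sum k^{-2}<\infty$, the sample size is as claimed.

*One level.* Let $f_k(x)=\sum_{j\le k}\beta_jC(x_j)$, and let
$$A_k=\{x:\ f_k(x[k,\Theta])\ge f_k(x)+\beta_k\epsilon_k\ \text{ for some }\Theta\in\mathcal M_k(x)\}.$$
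Condition on the blocks above $k$, and absorb them into the finite measure
$$\mu_k(x)=\mu(x)\exp\Big(\sum_{j>k}\beta_j\hat C_j(x_j)\Big).$$
Since $K_k$ leaves the entries above $k$ unchanged, we still have $\mu_kK_k\le2^{k+1}\mu_k$. With $Z$ formed from $\mu_k$ and $f_k$,
$$Z(A_k)\le b_ke^{-\beta_k\epsilon_k}\sum_{x,x'}\mu_k(x)K_k(x,x')e^{f_k(x')}\le2^{k+1}b_k\,e^{-5\cdot4^kD}Z .$$
The remaining blocks are independent, so Lemma 1 applies to $\hat f_k(x)=\sum_{j\le k}\beta_j\hat C_j(x_j)$ with $v=\sum_{j\le k}\beta_j^2\sigma_j^2\le2\cdot4^kD$. Its third part yields
$$Pr[X\in A_k]^2\le2^{k+1}b_k\,e^{-3\cdot4^kD}\le(\delta\,2^{-k-1})^2 .$$
For the last step, note that $D$ is at least each of $\ln2$, $\ln(b+1)$ and $\ln(1/\delta)$, so
$$\ln\big(2^{3k+3}b_k/\delta^2\big)\le(3k+7+4^{k-1})D\le3\cdot4^kD .$$
Thus, with probability at least $1-\delta/2$, the state $X$ lies in no $A_k$.

*Combining the levels.* On that event, let $\bar C_k=f_k(X)/\sum_{j\le k}\beta_j$. Since $X\notin A_k$, every $\Theta\in\mathcal M_k(X)$ satisfies $C(\Theta)<\bar C_k+\epsilon_k$. This includes $\Theta=X_{k+1}$. As $\bar C_{k+1}$ is a convex combination of $\bar C_k$ and $C(X_{k+1})$, we get $\bar C_{k+1}\le\bar C_k+\epsilon_k$. Starting from $\bar C_1=C(X_1)$, it follows that
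$$C(\Theta)<C(X_1)+\epsilon_1+\dots+\epsilon_k\qquad\text{for all }\Theta\in N_{r_k}(X_1)\cup N_{r_k}(\Theta_1).$$

By Hoeffding's inequality, the final estimate errs by less than $\epsilon/8$ with probability at least $1-\delta/2$. If $X_1$ is returned, it is then strictly better than $\Theta_1$. If $\Theta_1$ is returned, then $C(X_1)<C(\Theta_1)+\epsilon/4$. Either way, every gain within distance $r_k$ of the returned element is less than
$$\epsilon/4+\sum_{j\le k}\epsilon_j=\big(\tfrac12+(k-1)2^{k-2}\big)\epsilon\le k\,2^{k-2}\epsilon .$$
Given an integer $1\le r\le R$, take the least $k$ with $r\le r_k$. Then $2^{k-2}\le\sqrt r$ and $k\le\log_2(2r)$. □ (Theorem 3)

### Proof of Theorem 4

Rescale so that $\lambda=1$. We may assume that the learner draws all $n$ samples and ignores those it does not need.

We use a standard change of measure. Suppose two experiments differ only in the mean of $n$ independent bits, which is $p$ in the first and $p'$ in the second. Let $p,p'\in[\frac14,\frac34]$ and $u=|p-p'|$. Suppose also that some event has probability at least $1/2$ in the first experiment and at most $\rho\le1/8$ in the second.

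Let $I$ and $V$ be the mean and variance of one bit's log-likelihood ratio in the first experiment. By Chebyshev's inequality, the total log-likelihood ratio exceeds $nI+2\sqrt{nV}$ with probability at most $1/4$. Hence
$$\rho\ge\tfrac14\exp\big(-nI-2\sqrt{nV}\big).$$
Both $I$ and $V$ are $O(u^2)$, and $I=(2+o(1))u^2$ as $p,p'\to\frac12$. Therefore
$$n=\Omega\Big(\frac{\ln(1/\rho)}{u^2}\Big),\qquad\text{and}\qquad n\ge(1-o(1))\frac{\ln(1/\rho)}{2u^2}\ \text{ as }\rho\to0,\ \ p,p'\to\tfrac12.\tag{7}$$

*Two elements.* Let $q$ be a bit. Let $\Theta_1$ have one neighbor $\Theta'$, with $c(\Theta_1,q)=1-q$ and $c(\Theta',q)=q$. The learner must stay when the mean of $q$ is $\frac12$, and must climb when it is $\frac12+\frac\epsilon2$.

At mean $\frac12+\frac\epsilon4$, one of the two final elements has probability at least $1/2$. That element is wrong at one of the two endpoints. So (7) holds with $u=\epsilon/4$ and $\rho=\delta$, giving $n\ge(8-o(1))\epsilon^{-2}\ln(1/\delta)$.

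*A star.* Let $b\ge8$, and let $q$ consist of $b$ independent bits. Give $\Theta_1$ the constant utility $\frac12$ and $b$ neighbors, the $j$th of which has utility $q_j$. When all bits are fair, some neighbor $j$ is returned with probability at most $1/b$.

If bit $j$ instead has mean $\frac12+\epsilon$, every successful series ends at neighbor $j$. So (7) holds with $u=\epsilon$ and $\rho=1/b$, giving $n\ge(\frac12-o(1))\epsilon^{-2}\ln b$.

Taking the harder of these two spaces proves Part 1. The two asymptotic bounds equal $(1-o(1))n^*$ in the respective limits, which proves Part 2.

*A chain of forks.* Take elements $A_0,\dots,A_M$, and $F_i^+,F_i^-$ for $0\le i<M$, with $\Theta_1=A_0$. Let
$$\mathcal T[A_i]=\{F_i^+,F_i^-\},\quad\mathcal T[F_i^\pm]=\{A_{i+1}\},\quad c(A_i,q)=2i\epsilon,\quad c(F_i^\pm,q)=2i\epsilon\pm(q_i-\tfrac12),$$
where $A_M$ has no neighbors. The bits $q_i$ are independent, each with mean $\frac12+\epsilon$ or $\frac12-\epsilon$. Only $A_M$ is an $\epsilon$-local optimum. A successful single-step series must take the better branch at every fork, so it identifies all $M$ signs.

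Choose the signs independently and uniformly. They remain independent given the samples. The best chance of identifying them all is therefore $(1-\zeta)^M$, where $\zeta$ is the error of a majority vote on $n$ bits, with ties broken by a fair coin. Success requires $(1-\zeta)^M\ge1/2$, so $\zeta\le1/M$.

The vote says "minus" with probability $1/2$ on fair bits, and with probability $\zeta$ at mean $\frac12+\epsilon$. So (7) holds with $u=\epsilon$ and $\rho=1/M$, which proves Part 3. □ (Theorem 4)

## References

[1] A. R. Asadi and E. Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. *Journal of Machine Learning Research*, 21, 2020.

[2] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *Proceedings of STOC*, 2016.

[3] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning.* Institute of Mathematical Statistics, 2007.

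[4] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *Proceedings of NIPS*, 2015.

[5] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

[6] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

[7] J. Fan, B. Jiang, and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *Journal of Machine Learning Research*, 22, 2021.

[8] R. Greiner. PALO: A probabilistic hill-climbing algorithm. *Artificial Intelligence*, 84(1–2), 1996.

[9] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

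[10] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *Proceedings of SODA*, 2010.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[12] S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi. Optimization by simulated annealing. *Science*, 220:671–680, 1983.

[13] I. Kuzborskij, N. Cesa-Bianchi, and C. Szepesvári. Distribution-dependent analysis of Gibbs-ERM principle. In *Proceedings of COLT*, 2019.

[14] G. Lever, F. Laviolette, and J. Shawe-Taylor. Distribution-dependent PAC-Bayes priors. In *Proceedings of ALT*, 2010.

[15] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *Proceedings of FOCS*, 2007.

[16] V. Mnih, C. Szepesvári, and J.-Y. Audibert. Empirical Bernstein stopping. In *Proceedings of ICML*, 2008.

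[17] L. Page, S. Brin, R. Motwani, and T. Winograd. The PageRank citation ranking: Bringing order to the web. Technical report, Stanford InfoLab, 1999.
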